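# Exact Predictive Credal Sets for the Mangili–Benavoli Near-ignorance Models on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangili and Benavoli proposed three alternatives to the Imprecise Dirichlet Model. They gave lower and upper posterior probabilities for two of them, and conjectured the extreme priors for the third, the normalized inverse-Gaussian model. We determine the whole one-step predictive credal set of all three models, for every sample. For the Gamma-based model it is a total variation ball. For the other two it is a simplex with explicit vertices, which proves the conjecture. The simplex description holds for every normalized generalized Gamma model with stability index at most 1/2. For each larger index there are samples for which it fails.

**Keywords.** Prior near-ignorance, credal set, normalized inverse-Gaussian distribution, normalized generalized Gamma distribution.

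## 1 Introduction

Walley's *Imprecise Dirichlet Model* (IDM) [1] describes what can be learnt about a categorical variable when there is no prior information. Let the variable have $m\ge2$ categories, whose chances $P=(P_1,\dots,P_m)$ lie in the closed probability simplex $\Delta$. We observe an i.i.d. sample of size $N\ge1$ with counts $n=(n_1,\dots,n_m)$.

For a set of priors, the *predictive credal set* $\mathcal K(n)$ is the closed convex hull of the posterior means $E[P|n]$. Knowing it is equivalent to knowing the lower expectation
$$\underline E[f|n]=\min_{p\in\mathcal K(n)}\sum_i f_ip_i$$
of every gamble $f\in\mathbb R^m$ on the next observation. Upper expectations follow from $\overline E[f|n]=-\underline E[-f|n]$. For IDM with prior strength $s$,
$$\underline E[f|n]=\min_k\frac{\sum_i n_if_i+sf_k}{N+s}.\tag{1}$$

Mangili and Benavoli [2] built three other near-ignorance models from the *Normalized Infinitely Divisible* (NID) distributions of [4].

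- For the normalized two-degrees-of-freedom Gamma model (N2dG), their Theorem 1 and Corollary 1 give the lower and upper probabilities of events.
- For the normalized 1/2-stable model (N1/2S), their Theorem 2 gives those of single categories.
- For the normalized inverse-Gaussian model (NIG), their Theorem 3 evaluates $E[P_i|n]$ at two limiting priors when all counts are positive. Their Conjecture 1, supported by numerical experiments, asserts that these priors give the extremes.

An extended version of that paper is [3]. We have not been able to consult its full text, and our comparisons refer to [2]. For a fixed prior, the posterior theory of such distributions is well developed [5, 6, 7]. The problem here is to optimize over the prior, and we know of no earlier proof of the conjecture.

We ask what $\mathcal K(n)$ is for these models. Section 3 shows that for N2dG it is a total variation ball, which does not grow when an infinite-dimensional family of further NID priors is added. Section 4 contains the main result. It covers all normalized generalized Gamma models of index $\gamma\le1/2$, including N1/2S and NIG, and gives a formula like (1) for every gamble and every sample. Section 5 shows that the restriction on $\gamma$ is sharp. Sections 6 and 7 discuss consequences.

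## 2 NID class

An NID vector has the form $P_i=X_i/W$, where $W=\sum_jX_j$ and the $X_i$ are independent and positive, with
$$E[e^{-uX_i}]=\exp\Big(-\int_0^\infty(1-e^{-ux})\,\nu_i(dx)\Big)$$
for Lévy measures $\nu_i$.

The N2dG model with strength $s>0$ takes $X_i$ to be Gamma with shape $\alpha_i$ and rate $\beta_i$. The parameters range over all positive values with $\sum_i\alpha_i=s$ and $\sum_i\beta_i=1$.

For the other models, fix $0<\gamma<1$ and $s\ge0$, put $\tau=s^{1/\gamma}$, and let
$$E[e^{-uX_i}]=\exp\big(-t_i[(\tau+u)^\gamma-\tau^\gamma]\big).\tag{2}$$
This defines the normalized generalized Gamma distribution [8]. We write NGG$(\gamma,s)$ for the set of these priors as $t$ ranges over the interior of $\Delta$. Since $E[P_i]=t_i$, it is a near-ignorance model. After a common rescaling of the $X_i$, which leaves $P$ unchanged, N1/2S is NGG$(1/2,0)$ and NIG with strength $s>0$ is NGG$(1/2,s)$.

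Below, $x_+=\max(x,0)$ and $e_k$ is the $k$-th unit vector.

## 3 NID distributions based on 2dof Gammas

Let $\mathcal S_s$ be the set of NID priors with $\nu_i(dx)=\xi_i(x)\,dx/x$, where each $\xi_i$ is nonincreasing, $\xi_i(0+)>0$ and $\sum_i\xi_i(0+)\le s$. Monotonicity of $\xi_i$ means that $X_i$ is self-decomposable. The N2dG priors correspond to $\xi_i(x)=\alpha_ie^{-\beta_ix}$.

**Theorem 1.** *Let $s>0$. For N2dG, and for every larger set of priors contained in $\mathcal S_s$, the closure of the set of posterior means is*
$$\mathcal K(n)=\Big\{p\in\Delta:\ \frac12\sum_i\Big|p_i-\frac{n_i}N\Big|\le\frac sN\Big\}.\tag{3}$$
*Consequently,*
$$\underline E[f|n]=\min f+\frac1N\int_{\min f}^{\max f}\Big(\sum_{i:f_i>x}n_i-s\Big)_+dx.\tag{4}$$
■

All proofs are in the Appendix. Indicators of proper events in (4) give Theorem 1 and Corollary 1 of [2]. Those bounds place $\mathcal K(n)$ inside the ball (3), but do not show that it fills the ball.

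## 4 The normalized generalized Gamma distribution

Let $r$ be the number of categories with $n_i>0$, and set
$$c_i=(n_i-\gamma)_+,\qquad C=\sum_ic_i=N-\gamma r,\qquad \omega(z)=z^r\big(1-(s/z)^{1/\gamma}\big)^N\quad(z>s).$$
Define polynomials by $q_0=q_1=1$ and
$$q_{j+1}(z)=q_j(z)+\frac{z\,(q_j(z)-q_j'(z))}{b_j},\qquad b_j=\frac j\gamma-1,\quad j\ge1.\tag{5}$$
For $\gamma=1/2$, for instance, $q_2=1+z$ and $q_3=1+z+z^2/3$. Put $\varphi_j=e^{-z}q_j$ and $d_j=-z\varphi_j'/\varphi_j$, and let
$$s_k=\gamma\,\frac{\int_s^\infty d_{n_k}\varphi_{n_k}\,\omega\,dz/z}{\int_s^\infty \varphi_{n_k}\,\omega\,dz/z},\qquad p^{(k)}=\frac{c+s_ke_k}{C+s_k}.\tag{6}$$
The number $s_k$ depends on the data only through $N$, $r$ and $n_k$.

**Proposition 1.** *Let $0<\gamma<1$ and $s\ge0$. The posterior mean under (2) extends continuously to all $t\in\Delta$, and equals $p^{(k)}$ at $t=e_k$. If $s=0$, then $s_k=\gamma r$. In general,*
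$$\gamma r\le s_k\le\gamma r+1+\gamma s+(\gamma s)^{\frac1{1+\gamma}}(N+1)^{\frac\gamma{1+\gamma}},\tag{7}$$
$$s_k\ge(\gamma s)^{\frac1{1+\gamma}}N^{\frac\gamma{1+\gamma}}\quad\text{if } n_k\le1.\tag{8}$$
*If $\gamma\le1/2$, then $n_j\le n_k$ implies $s_j\ge s_k$, with strict inequality when $s>0$ and $n_k>\max(n_j,1)$.* ■

The posterior mean is in general a nonlinear function of $t$, so its values at the vertices need not bound it. Our main result is that they do when $\gamma\le1/2$.

**Theorem 2.** *Let $0<\gamma\le1/2$ and $s\ge0$. For every $m\ge2$ and every sample, zero counts included, the predictive credal set of NGG$(\gamma,s)$ is the simplex with vertices $p^{(1)},\dots,p^{(m)}$. Equivalently, for every gamble $f$,*
$$\underline E[f|n]=\min_k\frac{\sum_ic_if_i+s_kf_k}{C+s_k}.\tag{9}$$
■

**Corollary 1.** *Under the assumptions of Theorem 2, let $A$ be a nonempty proper set of categories and $c_A=\sum_{i\in A}c_i$. Let $k$ be a least observed category outside $A$, and $l$ a least observed category in $A$. Then*
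$$\underline P(A|n)=\frac{c_A}{C+s_k},\qquad \overline P(A|n)=\frac{c_A+s_l}{C+s_l}.\tag{10}$$
*These values are reached as $t\to e_k$ and $t\to e_l$, respectively.* ■

The case $\gamma=1/2$, $s>0$, $A=\{i\}$ is Conjecture 1 of [2], now with zero counts allowed. The case $\gamma=1/2$, $s=0$, $A=\{i\}$ is Theorem 2 of [2].

Theorem 2 is strictly stronger than its corollary. Take $m=3$, $s>0$ and $n=(1,2,3)$. Since $s_1>s_2$, no coordinate is constant on the edge from $p^{(1)}$ to $p^{(2)}$. Every edge of the polygon defined by (10) has a constant coordinate, so that polygon is strictly larger than $\mathcal K(n)$.

## 5 Stability index above 1/2

Mangili and Benavoli suggested investigating stable priors with $\gamma$ near 1 [2, Sec. 7]. In that range, evaluation at the vertices can give wrong answers, even for a single category.

**Theorem 3.** *Let $1/2<\gamma<1$, $s\ge0$ and $j\ge2$. There is $N_0=N_0(\gamma,s,j)$ such that, for every $m\ge2$ and every sample with $n_i=j$ and $N\ge N_0$, the model NGG$(\gamma,s)$ satisfies*
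$$\underline P(\{i\}|n)<\min_kp^{(k)}_i.$$
*Hence, for any given $s\ge0$, $m\ge2$ and $\gamma\in(0,1)$, formula (9) holds for all samples and gambles if and only if $\gamma\le1/2$.* ■

For example, take $\gamma=3/4$, $s=0$ and $n=(2,0)$. The two vertices give $E[P_1|n]=5/8$ and $1$, whereas $t_1=1/6$ gives $7/12$.

## 6 Examples of inferences about a bag of marbles

Consider the sample of [2, Sec. 6]: 2 red, 3 blue, 1 green and 2 yellow marbles. Let $f$ pay $1$ on red, $-1$ on green and $0$ otherwise. With $s=1$, its expectation ranges over $[0,2/9]$ under IDM. By (4) and (9), it ranges over $[-1/8,3/8]$ under both N2dG and N1/2S.

Next consider the upper probability of an unobserved colour under NIG, with $s=1$ and $N=1000$. By (10) it equals $s_k/(C+s_k)$ with $n_k=0$.

- If one colour has been seen, (7) and (8) place it in $[0.0062,0.0083]$. This agrees with the value $0.0066$ in [2, Table 3].
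- If all $N$ colours drawn are different, (7) places it in $[0.5,0.504]$ and shows that it tends to $1/2$ as $N\to\infty$. This corrects the numerical value $0.6$ in the same table.

## 7 Differences with IDM

Formula (9) differs from (1) in two ways. Each positive count is discounted by $\gamma$, and the prior strength is replaced by $s_k$, which depends on the category and the data.

Let $\gamma\le1/2$. Since $C+s_k\ge N$, the vertex $p^{(k)}$ is within total variation distance $s_k/N$ of $n/N$. By (7), the credal set therefore shrinks to the observed frequencies whenever $r=o(N)$, even if some categories stay empty.

The rate can be slower than for IDM. If $s>0$, $r$ is bounded and $n_i\le1$, then (7), (8) and (10) give
$$\overline P(\{i\}|n)-\underline P(\{i\}|n)\sim(\gamma s/N)^{1/(1+\gamma)}.$$
For such a category the imprecision of NIG has order $N^{-2/3}$. For IDM, N2dG and N1/2S it has order $N^{-1}$.

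## 8 Conclusions

For the three models of [2], lower and upper expectations of gambles on the next observation can be computed without numerical optimization over priors. The same holds for all NGG models with $\gamma\le1/2$. For $\gamma>1/2$ we have shown that the vertex formula fails, but we have not determined the credal set. We have also not treated nonlinear functions of $P$, such as those needed for credible intervals.

## A Appendix: Proofs

We often use Chebyshev's association inequality: two nondecreasing functions of one random variable have nonnegative covariance.

### A.1 Proof of Theorem 1

*Every posterior mean lies in the ball.* Take a prior in $\mathcal S_s$, put $\alpha_i=\xi_i(0+)$, and let $0<\rho<1$. Then $X_i$ has the law of $\rho X_i+Y$, where $Y$ is independent and has Lévy density $(\xi_i(x)-\xi_i(x/\rho))/x$. By Frullani's integral this density has mass $\alpha_i\log(1/\rho)$. Thus $Y=0$ with probability $\rho^{\alpha_i}$.

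For the likelihood $L(X)=\prod_jP_j^{n_j}$, it follows that
$$\rho^{\alpha_i}E[L(X_1,\dots,\rho X_i,\dots,X_m)]\le E[L(X)],$$
with equality at $\rho=1$. The left side therefore has nonnegative derivative at $\rho=1$. Since $X_i\partial_iL=(n_i-NP_i)L$ is bounded, we obtain $NE[P_i|n]\le n_i+\alpha_i$. Hence $\sum_i(E[P_i|n]-n_i/N)_+\le s/N$, which is the condition in (3).

*N2dG fills the ball.* Interior points $p$ of $\Delta$ with $\sum_i(Np_i-n_i)_+<s$ are dense in the ball. Fix one. Choose $\alpha_i>(Np_i-n_i)_+$ with sum $s$, and put $\theta_i=n_i+\alpha_i-Np_i>0$. Then $\sum_i\theta_i=s$.

Let $\circ$ denote componentwise multiplication followed by normalization. This is Aitchison's group operation on the open simplex [9], with Haar measure $\mathfrak m(dx)=dx_1\cdots dx_{m-1}/\prod_{i=1}^mx_i$. Put $F(x)=\prod_ix_i^{Np_i}$ and $H(x)=\prod_ix_i^{\theta_i}$.

The N2dG prior has $\mathfrak m$-density proportional to $\prod_ix_i^{\alpha_i}/(\sum_i\beta_ix_i)^s$. The posterior therefore has density $F(x)H(\beta\circ x)/Z(\beta)$, where
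$$Z(\beta)=\int F(\beta^{-1}\circ x)H(x)\,\mathfrak m(dx).$$
Here $H$ is integrable, and $F$ is bounded and vanishes at the boundary. By dominated convergence, the positive function $Z$ is continuous and tends to $0$ at the boundary. So it has an interior maximum. Differentiation under the integral gives
$$\frac{\partial\log Z}{\partial\log\beta_i}=N\big(E[P_i|n]-p_i\big),$$
and hence $E[P|n]=p$ at that maximum. This proves (3).

Finally, $\sum_if_ip_i=\min f+\int_{\min f}^{\max f}p(\{f>x\})\,dx$. On the ball, $p(\{f>x\})\ge(\sum_{f_i>x}n_i-s)_+/N$. Equality holds for all these $x$ at once if we start from $n/N$ and move mass $s/N$, or all that is available, from the largest values of $f$ to a minimizer of $f$. This proves (4). ■

### A.2 Proof of Proposition 1

Write $\ell_j=-\varphi_j'/\varphi_j=1-q_j'/q_j$, so that $d_j=z\ell_j$. Recursion (5) is equivalent to
$$\varphi_{j+1}=\varphi_j-z\varphi_j'/b_j=\varphi_j\,(1+d_j/b_j).\tag{11}$$

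**Lemma 1.** *For $j\ge1$, the polynomial $q_j$ has degree $j-1$ and positive coefficients, and*
$$\ell_j(0)=\prod_{i=1}^{j-1}\frac{i-2\gamma}{i-\gamma}.$$
*If $\gamma\le1/2$, then every $\ell_j$ is nonnegative and nondecreasing on $[0,\infty)$, with limit $1$.*

*Proof.* Write $q_j=\sum_ka_kz^k/k!$, with $a_k=0$ outside $0\le k\le j-1$. Then $b_jq_{j+1}=\sum_kA_kz^k/k!$, where $A_k=(b_j-k)a_k+ka_{k-1}$. Since $b_j>j-1$, positivity follows by induction. Differentiating (11) at $0$ gives $\ell_{j+1}(0)=(1-1/b_j)\ell_j(0)$, and hence the product formula.

Let $\gamma\le1/2$. We show by induction, in the manner of Kurtz [10], that $(a_k)$ is log-concave. For $1\le k\le j-1$ put $b=b_j-k\ge1$. If $(a_k)$ is log-concave, then
$$\begin{aligned}A_{k-1}A_{k+1}&=(b^2-1)a_{k-1}a_{k+1}+(k^2-1)a_{k-2}a_k\\&\quad+(b+1)(k+1)a_{k-1}a_k+(b-1)(k-1)a_{k-2}a_{k+1}\\&\le(b^2-1)a_k^2+(k^2-1)a_{k-1}^2+(2bk+2)a_{k-1}a_k\\&=A_k^2-(a_k-a_{k-1})^2.\end{aligned}$$
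Now $q_j'/q_j$ is the mean of the nonincreasing sequence $a_{k+1}/a_k$ under weights proportional to $a_kz^k/k!$. It is therefore nonincreasing in $z$, and it tends to $0$. The product formula gives $\ell_j(0)\ge0$. ■

*The posterior mean.* Let $v=\tau+u$. By (2), (11) and induction on $j$, the function $E[X_i^je^{-uX_i}]$ is a constant multiple of $v^{-(j-\gamma)_+}\varphi_j(t_iv^\gamma)$. Its logarithmic derivative gives
$$\frac{E[X_i^{j+1}e^{-uX_i}]}{E[X_i^je^{-uX_i}]}=\frac{(j-\gamma)_++\gamma d_j(t_iv^\gamma)}{v}.\tag{12}$$

For a positive function $\varphi$, let $\langle\cdot\rangle_\varphi$ denote expectation under the density proportional to $\omega(z)\varphi(z)/z$ on $(s,\infty)$. Put $\Phi(z)=\prod_j\varphi_{n_j}(t_jz)$.

As in [5], insert $W^{-N-1}=\int_0^\infty u^Ne^{-uW}du/N!$ into $E[P_i\prod_jP_j^{n_j}]$. Up to a factor independent of $i$, the result is
$$\int_0^\infty u^Nv^{-C-1}\big(c_i+\gamma d_{n_i}(t_iv^\gamma)\big)\Phi(v^\gamma)\,du.$$
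With $z=v^\gamma$ we have $u^Nv^{-C}=\omega(z)$ and $du/v=dz/(\gamma z)$. Normalizing over $i$ gives
$$E[P_i|n]=\frac{c_i+\gamma D_i}{C+\gamma\sum_jD_j},\qquad D_i=\langle d_{n_i}(t_iz)\rangle_\Phi.\tag{13}$$
As $\Phi=e^{-z}\prod_jq_{n_j}(t_jz)$, each $D_i$ is smooth on the closed simplex. We show next that $\sum_jD_j\ge r$. Thus (13) is smooth there too, and it equals $p^{(k)}$ at $e_k$.

*Integration by parts.* Let $\eta=z\omega'/\omega$. If $s=0$, then $\eta=r$. If $s>0$, then
$$\eta=r+\frac N\gamma y,\qquad y=\frac1{(z/s)^{1/\gamma}-1},\qquad z\frac{dy}{dz}=-\frac{y(1+y)}\gamma.\tag{14}$$
In this case $y$ decreases from $\infty$ to $0$, and is convex as a function of $\log z$.

Suppose that $\varphi$ decays exponentially and that $\ell=-\varphi'/\varphi$ is bounded. Integrating $(g\omega\varphi)'$ over $(s,\infty)$ gives
$$\langle z\ell\,g\rangle_\varphi=\langle\eta g+zg'\rangle_\varphi.\tag{15}$$
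This holds for $g=1$ and $g=z$, since $\omega$ vanishes at $s$. For $s>0$ it also holds for $g=1/y$, and for $g=\eta$ when $N\ge2$, because $\omega$ then vanishes to order $N$ and $\eta$ has a simple pole.

Define
$$M(\varphi)=\langle z\ell\rangle_\varphi=\langle\eta\rangle_\varphi\ge r.$$
Then $\sum_jD_j=M(\Phi)$ and $s_k=\gamma M(\varphi_{n_k})$. This settles the case $s=0$ and the lower bound in (7).

*The remaining bounds.* Let $s>0$. Since $q_j$ is nondecreasing and $\eta$ is decreasing, $M(\varphi_j)\le M(\varphi_0)$. Work under $\varphi_0=e^{-z}$, and write $M=M(\varphi_0)=\langle z\rangle$ and $g=1/y$. By (15) and Chebyshev's inequality,
$$M\langle g\rangle\le\langle zg\rangle=r\langle g\rangle+(N+1+\langle g\rangle)/\gamma.$$
So $x=\gamma(M-r)-1$ satisfies $x\langle g\rangle\le N+1$. Define $B$ by $B^{1+\gamma}=\gamma s(N+1)^\gamma$. If $x>B$, Jensen's inequality gives
$$x\le\gamma M=\gamma s\langle(1+g)^\gamma\rangle\le\gamma s\Big(1+\Big(\frac{N+1}B\Big)^\gamma\Big)=\gamma s+B.$$
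This proves (7). Jensen's inequality also gives
$$\gamma M\ge N\langle y\rangle\ge N\langle(s/z)^{1/\gamma}\rangle\ge N(s/M)^{1/\gamma},$$
which is (8).

Finally, let $\gamma\le1/2$ and $j\ge1$. By (11) and Lemma 1, the ratio $\varphi_{j+1}/\varphi_j$ is nondecreasing and unbounded. As $\eta$ is strictly decreasing, $M(\varphi_{j+1})<M(\varphi_j)$. Together with $\varphi_0=\varphi_1$, this gives the ordering of the $s_k$. ■

### A.3 Proof of Theorem 2

Each $p^{(k)}$ belongs to $\mathcal K(n)$ by Proposition 1. The vectors $c+s_ke_k$ are linearly independent, since their determinant is $(1+\sum_kc_k/s_k)\prod_ks_k$. So the $p^{(k)}$ are the vertices of a simplex.

Fix an interior $t$ and put $M_i=M(\varphi_{n_i})=s_i/\gamma$. By Lemma 1, $D_i\ge0$. It suffices to prove
$$\sum_i\frac{D_i}{M_i}\le1.\tag{16}$$
Indeed,
$$c+\gamma D=\sum_i\frac{D_i}{M_i}(c+s_ie_i)+\Big(1-\sum_i\frac{D_i}{M_i}\Big)c,$$
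and $c$ is a positive multiple of $\sum_i(c_i/s_i)(c+s_ie_i)$. Under (16), the vector (13) is therefore a nonnegative combination of the $p^{(k)}$. The weights sum to one because all these vectors lie in $\Delta$.

If $s=0$, then $M_i=r=\sum_jD_j$. If $N=1$, then every $\varphi_{n_i}$ equals $e^{-z}$ and $D_i=t_iM_i$. In both cases (16) is an equality. **Assume from now on that $s>0$ and $N\ge2$.**

We shall compare each factor of $\Phi$ with an exponential function, as is done for increasing failure rates in reliability theory [11]. Two lemmas prepare the comparison.

A density $\pi$ on $(0,\infty)$ is *hyperbolically completely monotone* (HCM) if, for each $a>0$, the product $\pi(aw)\pi(a/w)$ is a completely monotone function of $w+1/w$. We use two published results.

- The positive $\gamma$-stable density is HCM for $\gamma\le1/2$ (Bosch and Simon [12]).
- An HCM density is a generalized Gamma convolution (Bondesson [13, Th. 5.1.2]). That is, its Laplace transform $\mathcal L$ satisfies $-\mathcal L'(u)/\mathcal L(u)=a+\int(w+u)^{-1}U(dw)$ for $u>0$, with $a\ge0$ and $U$ a nonnegative measure on $(0,\infty)$.

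**Lemma 2.** *For $j\ge0$ and $t_i>0$, the function $d_j(t_iz)$, $z>s$, is convex as a function of $y$.*

*Proof.* Let $\pi$ be the stable density with Laplace transform $e^{-t_iv^\gamma}$. Let $R(v)$ be the mean of the density proportional to $x^je^{-vx}\pi(x)$. By (12) with $\tau=0$,
$$h(v):=vR(v)=(j-\gamma)_++\gamma d_j(t_iv^\gamma).$$
This function is nondecreasing by Lemma 1.

For $\varepsilon>0$, the density proportional to $x^je^{-\varepsilon x}\pi(x)$ is HCM, since products of completely monotone functions are completely monotone. Hence $R(\varepsilon+u)=a+\int(w+u)^{-1}U(dw)$, with $a$ and $U$ depending on $\varepsilon$. Each function $u^2/(w+u)$ is convex, so $(v-\varepsilon)^2R(v)$ is convex for $v>\varepsilon$. Letting $\varepsilon\to0$ shows that $vh(v)$ is convex.

If $K$ is convex on $(0,\infty)$, so is $wK(1/w)$. Thus $h(1/w)$ is convex and nonincreasing in $w$. For $v=z^{1/\gamma}$, the function $1/v=y/(\tau(1+y))$ is concave in $y$. The composition is therefore convex. ■

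The next lemma is the classical cut criterion of Karlin and Novikoff [14].

**Lemma 3.** *Let $\pi,\tilde\pi$ be probability densities on an open interval, and suppose that $J=\{\tilde\pi<\pi\}$ is an interval. Let $g$ be continuous and strictly monotone, with the same finite mean under both. Then $\int H(g)\pi\le\int H(g)\tilde\pi$ for every convex $H$ for which both integrals are finite.*

*Proof.* Assume that the laws differ. Both endpoints of $J$ are then interior. Otherwise $\tilde\pi-\pi$ would change sign only once, and the means of $g$ would differ. Let $H_0$ be the affine function that agrees with $H$ at the images of these endpoints under $g$. Then $(H(g)-H_0(g))(\tilde\pi-\pi)\ge0$ everywhere, while $\int H_0(g)(\tilde\pi-\pi)=0$. ■

*The equivalent exponential rate.* Let $\mathcal F$ be the class of smooth positive $\varphi$ on $[0,\infty)$ for which $\ell=-\varphi'/\varphi$ is bounded, nonnegative, nondecreasing and not identically zero. It contains the $\varphi_j$, and it is closed under products and dilations. Its members decay exponentially, which justifies the differentiations under the integral sign below.

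For $\varphi\in\mathcal F$ define
$$\kappa(\varphi)=\frac{\operatorname{Cov}_\varphi(-\eta,z)}{\langle z\rangle_\varphi}=\frac N\gamma\Big(\langle y\rangle_\varphi-\frac{\langle zy\rangle_\varphi}{\langle z\rangle_\varphi}\Big)>0.$$
Taking $g=z$ in (15) gives
$$\operatorname{Cov}_\varphi(z\ell,z)=(1-\kappa(\varphi))\langle z\rangle_\varphi.\tag{17}$$

When $\varphi=e^{-\lambda z}$ with $\lambda>0$, write $\langle\cdot\rangle_\lambda$, $M(\lambda)$ and $\kappa(\lambda)$, and put $\mu(\lambda)=\langle z\rangle_\lambda$. Then
$$M(\lambda)=\lambda\mu(\lambda),\qquad M'(\lambda)=\kappa(\lambda)\mu(\lambda)>0,\qquad -\mu'(\lambda)=\operatorname{Var}_\lambda(z)=\frac{(1-\kappa(\lambda))\mu(\lambda)}\lambda.\tag{18}$$
As $\lambda\to\infty$, we have $M(\lambda)\ge\lambda s\to\infty$. As $\lambda\to0$, we have $\langle y\rangle_\lambda\to0$, because $\int\omega\,dz/z=\infty$, $y\omega$ is bounded near $s$, and $y\to0$ at infinity. So $M$ maps $(0,\infty)$ increasingly onto $(r,\infty)$. Each $\varphi\in\mathcal F$ therefore has a unique rate $\Lambda=\Lambda(\varphi)$ with $M(\Lambda)=M(\varphi)$.

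The ratio $e^{-\Lambda z}/\varphi(z)$ is log-convex, and $\langle y\rangle_\varphi=\langle y\rangle_\Lambda$. Lemma 3 gives $\langle H(y)\rangle_\varphi\le\langle H(y)\rangle_\Lambda$ for convex $H$. We apply this to
$$z=s(1+1/y)^\gamma,\qquad -zy=-s\,y^{1-\gamma}(1+y)^\gamma,\qquad \eta^2+z\eta'.$$
The first is log-convex in $y$. The second is a negative multiple of a geometric mean. By (14), the third is a quadratic in $y$ with leading coefficient $N(N-1)/\gamma^2$. So all three are convex.

The first two bound $\kappa(\varphi)$. The third bounds $\operatorname{Cov}_\varphi(-\eta,z\ell)$, which by (15) equals $M(\varphi)^2-\langle\eta^2+z\eta'\rangle_\varphi$. We obtain
$$\kappa(\varphi)\le\kappa(\Lambda),\qquad\operatorname{Cov}_\varphi(-\eta,z\ell)\ge\operatorname{Cov}_\Lambda(-\eta,\Lambda z)=\Lambda M'(\Lambda).\tag{19}$$

**Lemma 4.** *Let $\varphi,\chi\in\mathcal F$.*

*(a) For $0<a\le1$, we have $\Lambda(\varphi(a\,\cdot))\le a\Lambda(\varphi)$.*

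*(b) If $\delta=-z\varphi'/\varphi$ is convex as a function of $y$, then $\langle\delta\rangle_{\varphi\chi}\le\Lambda(\varphi)\,\mu(\Lambda(\varphi\chi))$.*

*(c) The function $1/\mu$ is concave on $(0,\infty)$.*

*Proof.* (a) Put $\psi=\varphi(a\,\cdot)$ and $\Lambda_a=\Lambda(\psi)$. Since $a\,\partial_a\log\psi=z\psi'/\psi$, the second inequality in (19) gives
$$M'(\Lambda_a)\,a\frac{d\Lambda_a}{da}=\operatorname{Cov}_\psi(-\eta,-z\psi'/\psi)\ge\Lambda_aM'(\Lambda_a).$$
So $\Lambda_a/a$ is nondecreasing.

(b) We first replace $\chi$ by an exponential. Put $\psi_\lambda=\varphi e^{-\lambda z}$ for $\lambda\ge0$. Since $\chi$ and $\eta$ are nonincreasing, $M(\varphi\chi)\ge M(\varphi)$. Also $M(\psi_\lambda)\ge\lambda s\to\infty$. By continuity, some $\lambda_*\ge0$ satisfies $M(\psi_{\lambda_*})=M(\varphi\chi)$.

The ratio $\psi_{\lambda_*}/(\varphi\chi)$ is log-convex, so Lemma 3 with $g=y$ gives $\langle\delta\rangle_{\varphi\chi}\le\langle\delta\rangle_{\psi_{\lambda_*}}$. The function
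$$G(\lambda)=\frac{\langle\delta\rangle_{\psi_\lambda}}{\mu(\Lambda(\psi_\lambda))}$$
satisfies $G(0)=\Lambda(\varphi)$ by (18). It remains to show that $G$ is nonincreasing.

Take moments under $\psi_\lambda$, and abbreviate $M=M(\psi_\lambda)$, $\Lambda=\Lambda(\psi_\lambda)$, $\kappa=\kappa(\psi_\lambda)$ and $\kappa_0=\kappa(\Lambda)$. The ratio $\delta/z$ is nondecreasing. Chebyshev's inequality for the $z$-weighted law therefore gives $\operatorname{Cov}(\delta,z)/\langle\delta\rangle\ge\operatorname{Var}(z)/\langle z\rangle$. Taking a weighted average of these two ratios and using (17),
$$-\frac d{d\lambda}\log\langle\delta\rangle=\frac{\operatorname{Cov}(\delta,z)}{\langle\delta\rangle}\ge\frac{\operatorname{Cov}(\delta+\lambda z,z)}{\langle\delta+\lambda z\rangle}=\frac{(1-\kappa)\langle z\rangle}M.$$
Next, $dM/d\lambda=\kappa\langle z\rangle$. By (18), $d\Lambda/d\lambda=\kappa\langle z\rangle/(\kappa_0\mu(\Lambda))$ and
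$$-\frac d{d\lambda}\log\mu(\Lambda)=\frac{\kappa(1-\kappa_0)\langle z\rangle}{\kappa_0M}.$$
Subtracting, and using the first inequality in (19),
$$(\log G)'\le\frac{\langle z\rangle}M\Big(\frac\kappa{\kappa_0}-1\Big)\le0.$$

(c) By (18), $(1/\mu)'(\lambda)=\operatorname{Var}_\lambda(z/\mu(\lambda))$. Let $\lambda_1<\lambda_2$ and $\mu_j=\mu(\lambda_j)$, so that $\mu_1>\mu_2$. Under $\lambda_j$, the variable $x=z/\mu_j$ has mean $1$ and density
$$\pi_j(x)\propto\omega(\mu_jx)\,e^{-M(\lambda_j)x}/x,\qquad x>s/\mu_j.$$
For $x>s/\mu_2$, the derivative of $\log(\pi_1/\pi_2)$ with respect to $\log x$ is
$$\eta(\mu_1x)-\eta(\mu_2x)+\big(M(\lambda_2)-M(\lambda_1)\big)x.$$
This is increasing, because $\eta$ is convex in $\log z$ and $M$ is increasing. For $x\le s/\mu_2$ we have $\pi_2=0$. Hence $\{\pi_1<\pi_2\}$ is an interval. By Lemma 3, the variance under $\pi_2$ is at most that under $\pi_1$, so $(1/\mu)'$ is nonincreasing. ■

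*Proof of (16).* Put $\Lambda_i=\Lambda(\varphi_{n_i})$ and $\Lambda=\Lambda(\Phi)$. Apply Lemma 4(b) with $\varphi=\varphi_{n_i}(t_i\,\cdot)$ and $\chi=\Phi/\varphi$. Its hypothesis holds by Lemma 2. Together with Lemma 4(a), this gives
$$D_i\le t_i\Lambda_i\,\mu(\Lambda).$$
The nonnegative weights $w_i=D_i/(\Lambda_i\mu(\Lambda))$ thus satisfy
$$\sum_iw_i\le1,\qquad\sum_iw_i\Lambda_i=\frac{M(\Phi)}{\mu(\Lambda)}=\Lambda.$$
Let $a+b\lambda$ be the tangent to $1/\mu$ at $\Lambda$. By Lemma 4(c) it lies above the positive function $1/\mu$ on $(0,\infty)$, so $a\ge0$. Since $M_i=\Lambda_i\mu(\Lambda_i)$,
$$\sum_i\frac{D_i}{M_i}=\mu(\Lambda)\sum_i\frac{w_i}{\mu(\Lambda_i)}\le\mu(\Lambda)\sum_iw_i(a+b\Lambda_i)\le\mu(\Lambda)(a+b\Lambda)=1.$$
This proves Theorem 2. ■

### A.4 Proof of Corollary 1

For $k\notin A$, the vertex $p^{(k)}$ gives $A$ probability $c_A/(C+s_k)$. This is at most $c_A/C$ and is nonincreasing in $s_k$. For $l\in A$, the probability is $(c_A+s_l)/(C+s_l)$. This is at least $c_A/C$ and is nondecreasing in $s_l$. By Proposition 1, in each group the largest strength belongs to a least observed category. Theorem 2 now gives (10). ■

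### A.5 Proof of Theorem 3

Choose $k\ne i$ with the largest $s_k$. The comparison of vertices in A.4 shows that $p^{(k)}$ has the smallest $i$-th coordinate among them. Since $1/2<\gamma<1$ and $j\ge2$, exactly one factor in the product of Lemma 1 is negative, and none is zero. So $a=-\ell_j(0)>0$.

Consider $t=\varepsilon e_i+(1-\varepsilon)e_k$. Primes now denote derivatives in $\varepsilon$ at $0$, and moments are taken under $\varphi_{n_k}$. At $\varepsilon=0$,
$$D_i=0,\qquad D_i'=-a\langle z\rangle,\qquad(\log\Phi)'=az+d_{n_k}(z).$$
The function $z-d_{n_k}(z)=d\log q_{n_k}/d\log z$ is nondecreasing, because $q_{n_k}$ has positive coefficients. Since $\eta$ is nonincreasing and $\eta\ge r$,
$$-M(\Phi)'=\operatorname{Cov}(-\eta,az+d_{n_k})\le(1+a)\operatorname{Cov}(-\eta,z)\le(1+a)\Big(\frac{s_k}\gamma-r\Big)\langle z\rangle.$$
Using (13) and $C+s_k\ge N$, we obtain
$$(\log E[P_i|n])'\le\langle z\rangle\Big(-\frac{\gamma a}{j-\gamma}+(1+a)\frac{s_k-\gamma r}N\Big).$$
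By (7), $(s_k-\gamma r)/N\to0$ uniformly in $m$ and in the counts. The derivative is therefore negative for $N\ge N_0(\gamma,s,j)$, and then $E[P_i|n]<p_i^{(k)}$ for small $\varepsilon>0$. By continuity, the same inequality holds at nearby interior points $t$. The last assertion of the theorem follows by combining this with Theorem 2. ■

## References

[1] P. Walley, "Inferences from multinomial data: learning about a bag of marbles," *Journal of the Royal Statistical Society B*, vol. 58, pp. 3–57, 1996.

[2] F. Mangili and A. Benavoli, "New prior near-ignorance models on the simplex," in *Proceedings of ISIPTA '13*, Compiègne, 2013.

[3] F. Mangili and A. Benavoli, "New prior near-ignorance models on the simplex," *International Journal of Approximate Reasoning*, vol. 56, pp. 278–306, 2015.

[4] S. Favaro, G. Hadjicharalambous, and I. Prünster, "On a class of distributions on the simplex," *Journal of Statistical Planning and Inference*, vol. 141, pp. 2987–3004, 2011.

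[5] L. F. James, A. Lijoi, and I. Prünster, "Posterior analysis for normalized random measures with independent increments," *Scandinavian Journal of Statistics*, vol. 36, pp. 76–97, 2009.

[6] A. Canale, A. Lijoi, B. Nipoti, and I. Prünster, "Inner spike and slab Bayesian nonparametric models," arXiv:2107.10223, 2021.

[7] A. Lijoi, I. Prünster, and T. Rigon, "Finite-dimensional discrete random structures and Bayesian clustering," *Journal of the American Statistical Association*, vol. 119, pp. 929–941, 2024.

[8] A. Lijoi, R. H. Mena, and I. Prünster, "Controlling the reinforcement in Bayesian non-parametric mixture models," *Journal of the Royal Statistical Society B*, vol. 69, pp. 715–740, 2007.

[9] J. Aitchison, *The Statistical Analysis of Compositional Data*. Chapman and Hall, 1986.

[10] D. C. Kurtz, "A note on concavity properties of triangular arrays of numbers," *Journal of Combinatorial Theory A*, vol. 13, pp. 135–139, 1972.

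[11] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[12] P. Bosch and T. Simon, "A proof of Bondesson's conjecture on stable densities," *Arkiv för Matematik*, vol. 54, pp. 31–38, 2016.

[13] L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Lecture Notes in Statistics 76, Springer, 1992.

[14] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific Journal of Mathematics*, vol. 13, pp. 1251–1279, 1963.
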